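# A Continuous Descent Method That Keeps Newton's Rate at Singular Stationary Points of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Along a trajectory of the continuous Newton method, the gradient is $e^{-t}$ times a fixed vector. We show that a descent method can keep this law asymptotically, with no convexity and no condition on the rank of the Hessian. The method is an explicit autonomous differential equation that never changes the gradient faster than Newton's equation does. Suppose that the starting point is not stationary and that its component of the level set is bounded. For every real analytic $f$, the trajectory then converges to a single stationary point, and $\nabla f(x(t))=e^{-t}(c+o(1))$ with $c\ne0$. This rate is optimal under the speed limit. For a polynomial of degree $p$ in $n$ variables, the time spent with $\|\nabla f\|>\epsilon$ is at most $p^{O(n)}(1+R+\log(\Lambda/\epsilon))$, where $R$ and $\Lambda$ bound $\|x\|$ and $\|\nabla f\|$ on that component. For analytic $f$, a variant with finitely many negative curvature moves obeys the same law and converges to a second-order stationary point.

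**Key words:** *unconstrained optimization, continuous Newton method, singular Hessian, Łojasiewicz inequality, pseudo-transient continuation*

**Mathematics Subject Classification:** *65K10, 90C26, 34D05, 14P10*

## 1 Introduction

This paper concerns continuous methods for the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in C^2(\mathbb R^n). \tag{1.1}$$

Such a method follows the trajectory of an initial value problem

$$\dot x=d(x),\qquad x(0)=x_0. \tag{1.2}$$

Write $g=\nabla f$ and $H=\nabla^2f$. The choice $d=-g$ always leads downhill, but it slows down as the Hessian degenerates. Newton's choice $d_N=-H^{-1}g$ gives

$$g(x(t))=e^{-t}g(x_0), \tag{1.3}$$

a law in which no condition number appears. However, $d_N$ is undefined where $H$ is singular, and it may lead uphill where $H$ is indefinite. The difficulty can persist arbitrarily close to a minimizer. For $f=(x_2-x_1^2)^2+x_1^6$, the determinant of $H$ changes sign in every neighborhood of the origin.

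Branin [6] and Smale [20] continued Newton trajectories across the singular set, at the price of descent. Regularized Newton flows were developed for convex and monotone problems; see [2]. For nonconvex problems, Zhang, Kelley and Liao [23] combined $d_N$ and $-g$, with weights determined by the least eigenvalue of $H$. They proved convergence to a single stationary point when $f$ is real analytic and the components of its level sets are bounded. Near a singular limit their equation is the gradient flow, so (1.3) is lost. For $f=x^4$, the gradient decays like $t^{-3/2}$.

Later Newton-like dynamics for nonconvex functions [5, 11] come with rates governed by the Łojasiewicz exponent, which are only polynomial when that exponent exceeds $1/2$. Fast discrete methods have been obtained for particular kinds of degeneracy, such as error bounds [17], fourth-order growth [9] and corank one [13].

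We ask whether a descent method can keep (1.3) at every singularity of an analytic function. The question needs a speed limit, because any trajectory can be accelerated by rescaling time (compare [21]). We use the speed of Newton's equation itself:

$$\|H\dot x\|\le\|g\|. \tag{1.4}$$

Every curve satisfying (1.4) has $\|g(x(t))\|\ge e^{-t}\|g(x_0)\|$. Thus (1.3) is the fastest decay allowed.

We construct an explicit descent equation that satisfies (1.4), has bounded velocity, and equals Newton's equation near every nondegenerate minimizer. Suppose that $x_0$ is not stationary and that its component of the level set is bounded. Let $\tau(\epsilon)$ be the total time during which $\|g(x(t))\|>\epsilon$. We prove the following.

1. If $f$ is real analytic, then $x(t)$ converges to a stationary point and
$$g(x(t))=e^{-t}(c+o(1)),\qquad c\ne0. \tag{1.5}$$
This also holds for functions with a locally Lipschitz Hessian that are definable in an o-minimal structure (Theorem 3.3). After finitely many negative curvature moves are added, the Hessian at the limit is positive semidefinite (Theorem 4.1).
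2. If $f$ is a polynomial, then $\tau(\epsilon)$ has an explicit logarithmic bound that involves no condition number (Theorem 3.5).
3. If $f\in C^k$ with $k\ge3$, then $\tau(\epsilon)=O(\epsilon^{-3n/k}\log(1/\epsilon))$ (Theorem 3.6).

We know of no earlier descent flow for which (1.4) and (1.5) have been proved on all analytic functions. Note that (1.5) implies convergence of the direction $g/\|g\|$, which does not depend on the time scale. For the gradient flow, Kurdyka, Mostowski and Parusiński [16] proved that the secants converge. Convergence of $g/\|g\|$ is the stronger form of Thom's gradient conjecture and, as far as we know, is open in general.

The construction rests on one observation. Along a Newton trajectory the gradient neither turns nor grows. We therefore measure a displacement by three quantities: how far it moves $x$, how much it turns $g$, and how much it *increases* $\log\|g\|$. Steepest descent for this one-sided norm is defined at every nonstationary point, and the associated slope satisfies a strengthened Łojasiewicz inequality.

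To prove that inequality we compare trajectories with a curve of least slope, or talweg. This technique is due to Kurdyka [15] and D'Acunto and Kurdyka [7]. See also [4], and [8] for a one-sided theory of sweeping processes. The passage from polynomials to smooth functions follows an idea of Yomdin [22]. What is new here is the norm, its relation to Newton's direction, and the resulting theorems.

Section 2 defines the method, and Section 3 analyzes its convergence. Section 4 treats negative curvature and the flow behind pseudo-transient continuation. Section 5 shows by examples what cannot be improved, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2 The Continuous Newton-type Method

Let $S=\{x: g(x)=0\}$. Let $L_{f(x_0)}$ be the connected component of $\{x:f(x)\le f(x_0)\}$ that contains $x_0$. The following conditions are in force throughout.

**Assumptions:**

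(a) $H$ is locally Lipschitz continuous.

(b) $x_0\notin S$, and $L_{f(x_0)}$ is bounded.

We fix $R$ and $\Lambda$ such that $\|x\|\le R$ and $\|g(x)\|\le\Lambda$ on the compact set $L_{f(x_0)}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\lambda_{\min}$ is the least eigenvalue of $H$, and $a_\pm=\max\{\pm a,0\}$. The method has one parameter $\mu>0$, and all results hold for every value of it.

For $x\notin S$, put $\nu=g/\|g\|$ and $\rho=\log\|g\|$. Define $N(u)=N_x(u)\ge0$ by

$$\begin{aligned}N(u)^2&=\mu^2\|u\|^2+\min_{\beta\ge0}\frac{\|Hu+\beta g\|^2}{\|g\|^2}\\&=\mu^2\|u\|^2+\frac{\|(I-\nu\nu^T)Hu\|^2+(\nu^THu)_+^2}{\|g\|^2}.\end{aligned} \tag{2.1}$$

The function $N$ is convex and positively homogeneous, but in general $N(-u)\neq N(u)$. Along any $C^1$ curve outside $S$,

$$N(\dot x)^2=\mu^2\|\dot x\|^2+\|\dot\nu\|^2+(\dot\rho)_+^2. \tag{2.2}$$

The slope of $f$ with respect to $N$ is

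$$\sigma(x)=\max_{u\ne0}\frac{-g^Tu}{N(u)}.$$

It is continuous outside $S$. Taking $u=-\nu$ for the lower bound and using $N(u)\ge\mu\|u\|$ for the upper bound, we obtain

$$\frac{\|g\|^2}{\sqrt{\mu^2\|g\|^2+\|H\|^2}}\le\sigma\le\frac{\|g\|}{\mu}. \tag{2.3}$$

A direction of steepest descent is found by solving one positive definite linear system.

**Lemma 2.1.** *For $x\notin S$, let*

$$A=H^2+\mu^2\|g\|^2I,\quad z=A^{-1}g,\quad \omega=\frac{(g^THz)_+}{\mu^2\|g\|^2\,g^Tz},\quad v=-z-\omega Hz. \tag{2.4}$$

*Then $-g^Tv=\sigma N(v)>0$.*

*Proof.* Consider the convex $C^1$ function

$$\Phi(u)=g^Tu+\tfrac12\|g\|^2N(u)^2=g^Tu+\tfrac12u^TAu-\tfrac12(\nu^THu)_-^2.$$

Since $A$ and $H$ commute, $Av=-g-\omega Hg$. Hence

$$\nabla\Phi(v)=\Big(\frac{(g^THv)_-}{\|g\|^2}-\omega\Big)Hg.$$

From $H^2z=g-\mu^2\|g\|^2z$ we get

$$g^THv=-g^THz-\omega\|g\|^2+\omega\mu^2\|g\|^2g^Tz.$$

If $g^THz\le0$, then $\omega=0$ and $g^THv\ge0$. Otherwise $g^THv=-\omega\|g\|^2$. In both cases $\nabla\Phi(v)=0$, so $v$ minimizes $\Phi$.

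On the ray through a vector $u\neq0$, the minimum of $\Phi$ is $-(g^Tu)_-^2/(2\|g\|^2N(u)^2)$. Therefore $v$ maximizes $-g^Tu/N(u)$. □

Where the Hessian is sufficiently positive, Newton's direction is almost as steep as $v$, however badly $H$ is conditioned.

**Lemma 2.2.** *Let $x\notin S$ and $0\le\lambda\le\mu\|g\|$. Suppose that $G=H+\lambda I\succeq\mu\|g\|I$, and put $d_\lambda=-G^{-1}g$. Then $-g^Td_\lambda\ge\frac16\sigma N(d_\lambda)$.*

*Proof.* Put $Q=-g^Td_\lambda=d_\lambda^TGd_\lambda$, so that $Q\ge\mu\|g\|\|d_\lambda\|^2$. Since $Hd_\lambda+g=-\lambda d_\lambda$, we have $N(d_\lambda)\le\sqrt2\mu\|d_\lambda\|$.

Let $N(u)\le1$. By (2.1), $Gu=-\beta g+\|g\|w$ with $\beta\ge0$ and $\|w\|\le\sqrt2$. Thus $u=\beta d_\lambda+\|g\|G^{-1}w$, which gives $\beta\|d_\lambda\|\le(1+\sqrt2)/\mu$. Consequently

$$-g^Tu=d_\lambda^TGu=\beta Q+\|g\|d_\lambda^Tw\le\frac{(1+2\sqrt2)Q}{\mu\|d_\lambda\|}.$$

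Maximizing over $u$ yields $\sigma N(d_\lambda)\le(4+\sqrt2)Q<6Q$. □

We now combine $d_N$ and $v$ with an eigenvalue weight, a device taken from [23]. Let

$$V(u)=\max\Big\{\mu\|u\|,\frac{\|Hu\|}{\|g\|}\Big\},\qquad \alpha=\min\Big\{1,\Big(\frac{\lambda_{\min}}{\mu\|g\|}-1\Big)_+\Big\}.$$

The method is (1.2) with

$$d=\frac{\tilde d}{V(\tilde d)},\qquad \tilde d=\alpha d_N+(1-\alpha)\frac{v}{V(v)}, \tag{2.5}$$

where $\alpha d_N$ is read as zero if $\alpha=0$. The field is unchanged when $f$ is multiplied by a positive constant. It equals $d_N$ wherever $\lambda_{\min}\ge2\mu\|g\|$. We do not need to define it on $S$, since the trajectory never reaches $S$ in finite time.

Call a vector field $d$ on $\mathbb R^n\setminus S$ *admissible* if it is locally Lipschitz continuous and

$$V(d)\le1, \tag{2.6}$$
$$-g^Td\ge\tfrac16\,\sigma N(d), \tag{2.7}$$
$$\|Hd+g\|\le2\|g\|N(d). \tag{2.8}$$

Condition (2.6) contains the speed limit (1.4). Condition (2.7) takes the place of the Euclidean angle condition of [1].

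**Lemma 2.3.** *The field (2.5) is admissible.*

*Proof.* The vectors satisfying (2.7) form a convex cone. This cone contains $v$ by Lemma 2.1. When $\alpha>0$ it also contains $d_N$, by Lemma 2.2 with $\lambda=0$. Both are strict descent directions. Hence $\tilde d\ne0$, and $d$ satisfies (2.7) with $V(d)=1$.

If $\mu\|d\|=1$, then $N(d)\ge1$ and $\|Hd+g\|\le2\|g\|$, which proves (2.8). Otherwise $\|Hd\|=\|g\|$. For the minimizing $\beta$ in (2.1) we then have $|\beta-1|\,\|g\|\le\|Hd+\beta g\|$. Therefore

$$\|Hd+g\|\le2\|Hd+\beta g\|\le2\|g\|N(d).$$

By Assumption (a) and Weyl's eigenvalue inequality, $v$ and $\alpha$ are locally Lipschitz outside $S$. The product $\alpha d_N$ is locally Lipschitz where $\lambda_{\min}>0$, and it vanishes where $\lambda_{\min}<\mu\|g\|$. These two open sets cover $\mathbb R^n\setminus S$, so $d$ is locally Lipschitz. □

**Theorem 2.4.** *For an admissible field, (1.2) has a unique solution on $[0,\infty)$. The solution stays in $L_{f(x_0)}\setminus S$, and $f(x(t))$ is strictly decreasing.*

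*Proof.* This is proved in the Appendix. □

## 3 Convergence Analysis

In this section $x(t)$ is the trajectory of an admissible field, such as (2.5). For $\epsilon>0$ let

$$E_\epsilon=\{t\ge0:\|g(x(t))\|>\epsilon\},$$

and let $\tau(\epsilon)$ be the measure of this set.

Two estimates will be used repeatedly. First, (2.8) gives $\dot\rho\le-1+2N(\dot x)$. The nonnegative function $(\rho-\log\epsilon)_+$ has derivative $\dot\rho$ on $E_\epsilon$, and derivative zero almost everywhere else. Integrating, we find for $\epsilon<\Lambda$ that

$$\tau(\epsilon)\le\log\frac\Lambda\epsilon+2\int_{E_\epsilon}N(\dot x)\,dt. \tag{3.1}$$

Second, let $E$ be a Borel set of times. Let $\chi\ge0$ be a Borel function with $\sigma(x(t))\chi(f(x(t)))\ge1$ on $E$. By (2.7), $N(\dot x)\le-6\chi(f)\frac{df}{dt}$ on $E$. A change of variables gives

$$\int_EN(\dot x)\,dt\le6\int_{f(x(E))}\chi(s)\,ds. \tag{3.2}$$

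This argument needs (2.7) only on $E$, and it needs $f(x(t))$ to be one-to-one only on $E$.

**Theorem 3.1.** *Under Assumptions (a) and (b), $g(x(t))\to0$ as $t\to\infty$.*

*Proof.* By (2.3), $\sigma$ has a positive lower bound on $E_\epsilon$. So (3.1) and (3.2), with a constant $\chi$, show that $\tau(\epsilon)<\infty$. By (2.6), $|\dot\rho|\le1$. Hence $t\in E_{2\epsilon}$ implies $[t,t+\log2]\subset E_\epsilon$. It follows that $E_{2\epsilon}$ is bounded for every $\epsilon>0$. □

### 3.1 Analytic and tame functions

Call $f$ *tame* if its restriction to every ball is definable in an o-minimal structure on the real field. Real analytic functions are tame, through the structure $\mathbb R_{\rm an}$. So are semialgebraic functions, and flat functions such as $e^{-1/x^2}$.

We use the following standard facts [10, 15].

- Derivatives of definable functions are definable.
- A definable $C^1$ function has finitely many critical values.
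- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$ outside a finite set, and is monotone on some interval $(0,s_0]$ if it is defined for small $s>0$.
- In $\mathbb R_{\rm an}$, a positive such function is asymptotic to a constant multiple of a power of $s$ as $s\downarrow0$.

The next inequality is the main step.

**Lemma 3.2.** *Let $f$ be tame, let $B$ be a closed ball, and let $\bar f\in\mathbb R$. There are $s_0>0$ and a positive, nonincreasing, integrable function $\chi$ on $(0,s_0]$ with the following property. Every $x\in B$ with $0<f(x)-\bar f\le s_0$ lies outside $S$ and satisfies*

$$\sigma(x)\,\chi(f(x)-\bar f)\ge1. \tag{3.3}$$

*If $f$ is real analytic, one can take $\chi(s)=Cs^{\kappa-1}$ with $C>0$ and $0<\kappa\le1$.*

*Proof.* Assume $\bar f=0$. The set $f(B)$ is a compact interval. We may assume that it contains some interval $(0,s_0]$, since otherwise the claim is vacuous for small $s_0$. Decrease $s_0$ so that $(0,s_0]$ does not meet the finite set $f(B\cap S)$.

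For $s\in(0,s_0]$, select definably a minimizer $\gamma(s)$ of $\sigma$ on the compact set $B\cap\{f=s\}$. Put $\chi(s)=1/\sigma(\gamma(s))$. Then (3.3) holds.

Decrease $s_0$ again so that $\gamma$ is $C^1$ and the following functions are monotone: $\chi$, $\rho\circ\gamma$, and all coordinates of $\gamma$ and of $\nu\circ\gamma$. Differentiating $f(\gamma(s))=s$ gives

$$1=-g^T(-\gamma')\le\sigma(\gamma)N(-\gamma').$$

By (2.2), applied to the reversed curve,

$$\chi\le\mu\|\gamma'\|+\|(\nu\circ\gamma)'\|+\big((\rho\circ\gamma)'\big)_-.$$

The first two terms are integrable, because the coordinates involved are monotone and bounded. The third term vanishes if $\rho\circ\gamma$ is nondecreasing. Otherwise its integral is

$$\lim_{s\downarrow0}\rho(\gamma(s))-\rho(\gamma(s_0)),$$

which is finite because $\rho$ is bounded *above* on $B$. Thus $\chi$ is integrable. If $\chi$ is nondecreasing, replace it by the constant $\chi(s_0)$.

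In the analytic case $\chi$ is asymptotic to a multiple of $s^q$ for some $q$. Integrability forces $q>-1$, and we take $\kappa=\min\{q+1,1\}$. □

Since $\sigma\le\|g\|/\mu$, inequality (3.3) strengthens the Kurdyka–Łojasiewicz inequality. The one-sidedness of $N$ is essential. If decreases of $\rho$ were counted too, then already for $f=x^2$ the slope would be of order $f$, and no integrable $\chi$ would exist.

**Theorem 3.3.** *Let $f$ be tame, and let Assumptions (a) and (b) hold. Then the curves $x(t)$ and $\nu(x(t))$ have finite length, and $x(t)$ converges to a stationary point $x^*$. There is a vector $c\ne0$ such that*

$$g(x(t))=e^{-t}(c+o(1)),\qquad f(x(t))-f(x^*)=o(e^{-t}).$$

*If $f$ is real analytic, then for some $\kappa>0$,*

$$\|x(t)-x^*\|+\|e^tg(x(t))-c\|=O(e^{-\kappa t}).$$

*Proof.* The values $f(x(t))$ decrease strictly to a finite limit $\bar f$. By Lemma 3.2 and (3.2), for all large $t$,

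$$\int_t^\infty N(\dot x)\le6\int_0^{f(x(t))-\bar f}\chi(s)\,ds<\infty. \tag{3.4}$$

By (2.2), both curves have finite length. In particular $x(t)$ has a limit $x^*$.

Put $y(t)=e^tg(x(t))$. Then $\dot y=e^t(g+H\dot x)$, and (2.8) gives

$$\|\dot y\|\le2N(\dot x)\|y\|. \tag{3.5}$$

Hence $\log\|y\|$ has finite total variation, so $\|y\|$ stays between two positive constants. By (3.5) again, $\dot y$ is integrable. Therefore $y(t)\to c\ne0$, and $g(x^*)=0$. Moreover,

$$f(x(t))-\bar f\le\int_t^\infty\|g\|\,\|\dot x\|\le e^{-t}\sup\|y\|\int_t^\infty\|\dot x\|=o(e^{-t}).$$

In the analytic case the middle expression in (3.4) is therefore $O(e^{-\kappa t})$. By (2.2) and (3.5), a constant multiple of it bounds both $\|x(t)-x^*\|$ and $\|y(t)-c\|$. □

Thus $\tau(\epsilon)=\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. Up to the additive constant, no curve satisfying (1.4) does better, even one chosen with full knowledge of $f$.

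### 3.2 Bounds without condition numbers

The additive constant just mentioned depends on $f$ and $x_0$. We now give bounds that hold uniformly over whole classes of functions. For $0<\epsilon<\Lambda$, put

$$\Gamma=2n(1+\mu R)+\log(\Lambda/\epsilon).$$

**Lemma 3.4.** *Let $f$ be any polynomial of degree at most $p$, where $p\ge2$. Let $R>0$ and $0<\epsilon<\Lambda$ be arbitrary. There is a Borel function $\chi\ge0$ on $\mathbb R$ such that $\int\chi\le2(2p)^{3n+7}\Gamma$ and*

$$\sigma(x)\chi(f(x))\ge1\quad\text{whenever }\|x\|\le R\text{ and }\epsilon\le\|g(x)\|\le\Lambda.$$

*Proof.* This is proved in the Appendix, without using Assumption (b). □

**Theorem 3.5.** *Let $f$ be a polynomial of degree at most $p$, where $p\ge2$, and let Assumption (b) hold. For $0<\epsilon<\Lambda$,*

$$\tau(\epsilon)\le25\,(2p)^{3n+7}\Big(2n(1+\mu R)+\log\frac\Lambda\epsilon\Big).$$

*Proof.* Lemma 3.4 and (3.2) give $\int_{E_\epsilon}N(\dot x)\le12(2p)^{3n+7}\Gamma$. Insert this in (3.1). □

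The coefficients of $f$ enter only through $R$ and $\log\Lambda$. The bound is otherwise unaffected by narrow valleys, small eigenvalues or nonisolated stationary points. It extends to other functions by approximation.

**Theorem 3.6.** *Let Assumption (b) hold, and let $0<\epsilon\le1/2$.*

*(i) Suppose that $f\in C^k$ with $k\ge3$, and that its derivatives of orders $1,\dots,k$ are bounded by $M$ for $\|x\|\le R+2$. Then*
$$\tau(\epsilon)\le C\epsilon^{-3n/k}\log(1/\epsilon),\qquad C=C(n,\mu,R,M,k).$$

*(ii) Suppose that $f$ extends holomorphically, with modulus at most $M$, to the complex $r_0$-neighborhood of $\{x\in\mathbb R^n:\|x\|\le R\}$, where $0<r_0\le1$. Then*
$$\tau(\epsilon)\le C(\log(1/\epsilon))^{3n+8},\qquad C=C(n,\mu,R,M,r_0).$$

*Proof.* Below, $C$ denotes positive constants that depend only on the listed data. Put $\ell=\eta\epsilon$, where $\eta\in(0,1)$ will be chosen small in terms of those data.

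In case (i), let $r=\ell^{3/k}$ and $p=k-1$. In case (ii), let $r=r_0/8$ and $p=\lceil3\log_2(1/\ell)\rceil$. In both cases $\ell\le r\le1$ when $\eta$ is small. Cover $\{\|x\|\le R\}$ by at most $Cr^{-n}$ balls of radius $r$ with centers in that set.

Fix one such ball $B$, and let $q$ be the Taylor polynomial of $f$ of degree $p$ at its center. Taylor's theorem in case (i), and Cauchy's estimates in case (ii), give on the doubled ball $2B$

$$\|\nabla^j(f-q)\|\le C\ell^{3-j},\qquad j=0,1,2. \tag{3.6}$$

A subscript $q$ will mark quantities formed from $q$ in place of $f$.

*Step 1: the field satisfies an angle condition for $q$.* Let $x\in2B$ with $\|g(x)\|\ge\epsilon/2$. For small $\eta$, (3.6) gives

$$\|\nu-\nu_q\|\le C\eta\epsilon,\qquad \frac{\|H\|}{\|g\|}\le\frac C\epsilon,\qquad\Big\|\frac H{\|g\|}-\frac{H_q}{\|g_q\|}\Big\|\le C\eta.$$

By the second expression in (2.1),

$$|N(u)-N_q(u)|\le C\eta\|u\|\le C\eta N(u).$$

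By (2.3), $\sigma\ge\epsilon^2/C$. Hence $|(g-g_q)^Tu|\le C\eta\,\sigma N(u)$, and it follows that $\sigma_q\le(1+C\eta)\sigma$. For small $\eta$, (2.7) now yields

$$-g_q^Td\ge\tfrac1{12}\sigma_qN_q(d)>0,\qquad N(d)\le2N_q(d). \tag{3.7}$$

*Step 2: $q(x(t))$ is strictly decreasing on $E=\{t\in E_\epsilon:x(t)\in B\}$.* Let $t<t'$ belong to $E$, and let $U$ be the closed ball of radius $\ell$ about $x(t)$. Then $U\subset2B$, and $\|g\|\ge\epsilon/2$ on $U$ for small $\eta$.

If the trajectory stays in $U$ during $[t,t']$, then $q$ decreases by (3.7). Otherwise the trajectory travels a distance at least $\ell$ inside $U$. By (2.7),

$$f(x(t))-f(x(t'))\ge\epsilon^2\ell/C=\eta\epsilon^3/C.$$

For small $\eta$ this exceeds twice the error $C\eta^3\epsilon^3$ in (3.6). So again $q(x(t'))<q(x(t))$.

*Step 3: summation.* Fix $\eta$. On $E$ we have $\epsilon/2\le\|g_q\|\le C$. By Steps 1 and 2, (3.2) applies to $q$ on $E$, with $12$ in place of $6$. Lemma 3.4 for $q$ then gives

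$$\int_EN(\dot x)\,dt\le C(2p)^{3n+7}\log(1/\epsilon).$$

Sum over the balls and use (3.1), in which we may take $\Lambda\le C$. □

In particular, if $f\in C^\infty$, then $\tau(\epsilon)=O(\epsilon^{-\theta})$ for every $\theta>0$.

## 4 Negative Curvature and Pseudo-transient Continuation

### 4.1 Second-order stationary points

The limit in Theorem 3.3 may be a saddle point. We exclude negative curvature at the limit by the classical device of moving along an eigenvector (see [18]).

Fix $\delta>0$. Follow (2.5) until the first point $y$ at which

$$\lambda:=\lambda_{\min}(y)\le-\delta\|g(y)\|^{1/3}. \tag{4.1}$$

Choose a unit eigenvector $w$ for $\lambda$ with $g(y)^Tw\le0$. Move along the ray $y+sw$, $s\geq0$, with velocity $w/V(w)$, until $w^THw$ first equals $\lambda/2$. Then repeat the procedure from the point reached.

**Theorem 4.1.** *Let $f$ be tame, and let Assumptions (a) and (b) hold. The procedure makes finitely many straight moves. It defines a piecewise $C^1$ curve on $[0,\infty)$ along which $f$ decreases strictly and (1.4) holds. This curve satisfies all conclusions of Theorem 3.3, and $H(x^*)\succeq0$.*

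*Proof.* During a straight move, $\frac d{ds}f(y+sw)\le\lambda s/2$, which is negative for $s>0$. The move therefore stays in $L_{f(x_0)}\setminus S$. It has a finite length $\ell$ and takes finite time.

Let $C_1>0$ be a Lipschitz constant of $H$ on $\{\|x\|\le R\}$. Then $\ell\ge|\lambda|/(2C_1)$. By (4.1), the move lowers $f$ by at least

$$\frac{|\lambda|\ell^2}4\ge\frac{|\lambda|^3}{16C_1^2}\ge\frac{\delta^3}{16C_1^2}\|g(y)\|.$$

Suppose there were infinitely many moves, starting at points $y_j$. Let $\bar f=\lim f(y_j)$ and $s_j=f(y_j)-\bar f>0$. The last estimate gives $\|g(y_j)\|\le Cs_j$. By (2.3) and Lemma 3.2, for large $j$,

$$\mu\le\|g(y_j)\|\chi(s_j)\le Cs_j\chi(s_j)\le C\int_0^{s_j}\chi.$$

The right side tends to zero, a contradiction.

After the last move the curve is a trajectory of (2.5), so Theorem 3.3 applies. Along this final part (4.1) never holds. Passing to the limit gives $\lambda_{\min}(x^*)\ge0$. □

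### 4.2 The flow behind pseudo-transient continuation

For a gradient system, pseudo-transient continuation [14, 23] is the iteration

$$x_{i+1}=x_i-(\xi_i^{-1}I+H(x_i))^{-1}g(x_i).$$

The switched evolution relaxation rule keeps $\xi_i\|g(x_i)\|$ equal to a constant $1/\mu$. The step is then the regularized Newton step of [19], and it is the Euler step of size one for

$$\dot x=-(H+\mu\|g\|I)^{-1}g. \tag{4.2}$$

**Theorem 4.2.** *Let $f$ be convex, and let Assumptions (a) and (b) hold. Then the field in (4.2) is admissible. Hence Theorems 3.1, 3.3, 3.5 and 3.6 hold for (4.2) under their respective hypotheses.*

*Proof.* The field $d$ is locally Lipschitz outside $S$, and $H\succeq0$ gives (2.6). Lemma 2.2 with $\lambda=\mu\|g\|$ gives (2.7). Finally, $\|Hd+g\|=\mu\|g\|\|d\|\le\|g\|N(d)$. □

This covers, for instance, the Powell singular function in the test set of [23].

## 5 Examples

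The following examples limit every method with the stated properties, not only (2.5).

**Example 5.1 (dimension).** The factor $(2p)^{3n+7}$ in Theorem 3.5 cannot be replaced by $p^{o(n)}$ for any descent method with $\mu\|\dot x\|\le1$. We adapt Nesterov's Chebyshev–Rosenbrock function, whose long descent paths were studied by Jarre [12].

Let $n,m\ge2$ and $b=2m^2$, and let $T_m$ be the Chebyshev polynomial of degree $m$. Put

$$f(x)=x_1^2+b^{2n+2}\sum_{i=1}^{n-1}(x_{i+1}-T_m(x_i))^2.$$

This polynomial has degree $2m$. Start from the point with coordinates $T_{m^{i-1}}(-1)$, where $f=1$.

On $\{f\le1\}$ we have $|x_1|\le1$ and $|x_{i+1}-T_m(x_i)|\le b^{-n-1}$. Since $|T_m'(s)|\le b$ for $|s|\le1+1/b$, induction gives $|x_i-T_{m^{i-1}}(x_1)|\le b^{-2}$ for all $i$. So we may take $R=2\sqrt n$ and $\Lambda=b^{O(n)}$.

Define $w$ by $w_1=1$ and $w_{i+1}=T_m'(x_i)w_i$. Then $g^Tw=2x_1$ and $\|w\|<b^n$. Hence $\|g\|>\epsilon:=b^{-n}$ as long as $x_1\le-1/2$.

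While $x_1$ passes from $-1$ to $-1/2$, the value $T_{m^{n-1}}(x_1)$ moves between $-1$ and $1$ at least $\lfloor m^{n-1}/3\rfloor$ times. Each such passage changes $x_n$ by more than $1$. Therefore

$$\tau(\epsilon)\ge\mu\lfloor m^{n-1}/3\rfloor,\qquad\text{although}\qquad\log(\Lambda/\epsilon)=O(n\log m).$$

**Example 5.2 (tameness).** In Theorem 3.3, tameness cannot be replaced by the ordinary Łojasiewicz inequality. Let $n=1$, $k\ge2$, $x_0>0$, $f(0)=0$ and

$$f'(x)=x^{2k+1}\big(2+\sin(1/x)\big).$$

Then $f$ is coercive and of class $C^{k+1}$. It satisfies $|f'|\ge f^{(2k+1)/(2k+2)}/C$, and its only stationary point is $0$.

For small $x>0$, the variation of $\log f'$ on $[x,x_0]$ is at least $1/(Cx)$. A curve satisfying (1.4) has $|\dot\rho|\le1$, so it needs at least that much time to reach $x$. Hence $f'(x(t))\ge t^{-2k-1}/C$ for large $t$.

Infinite smoothness does not suffice either. For $f'(x)=xe^{-1/x^2}(2+\sin x^{-4})$, the same argument gives $f'(x(t))\ge e^{-C\sqrt t}$ for large $t$.

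**Example 5.3 (local minimizers).** The limit in Theorem 4.1 cannot always be a local minimizer. A curve satisfying (1.4) never reaches a stationary point in finite time. For $f=x^3+x^4$ and $x_0>0$, it therefore cannot cross the origin on its way to the only local minimizer $-3/4$.

## 6 Concluding Remarks

For real analytic functions, and starting points whose level set component is bounded, singular and indefinite Hessians do not force a choice between descent and Newton's law (1.3). Once the negative gradient is replaced by the direction (2.4), the relative residual $\|H\dot x+g\|/\|g\|$ of Newton's equation is integrable along the whole trajectory. This gives the exact rate and a limiting direction of the gradient.

Our bounds concern the time of the differential equation under the speed limit (1.4). They do not bound the number of evaluations made by a numerical integrator, and we report no computational experiments. The uniform bounds of Section 3.2 are proved for admissible fields, not for the variant of Section 4.1. Finding a discretization with comparable uniform guarantees is left open.

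## Appendix

*Proof of Theorem 2.4.* The Picard–Lindelöf theorem gives a unique maximal solution in $\mathbb R^n\setminus S$. Condition (2.8) excludes $d=0$, so $f$ decreases strictly by (2.7). Hence the solution stays in $L_{f(x_0)}$.

By (2.6), $\|g(x(t))\|\ge e^{-t}\|g(x_0)\|$. On every bounded time interval the solution therefore stays in a compact subset of $\mathbb R^n\setminus S$. It thus exists for all $t\ge0$. □

*Proof of Lemma 3.4.* We construct an approximate talweg and bound its length by Bézout's theorem. Put

$$\hat N(u)^2=\frac{u^TAu}{\|g\|^2}=\mu^2\|u\|^2+\frac{\|Hu\|^2}{\|g\|^2},\qquad \hat\sigma^2=\|g\|^2g^TA^{-1}g.$$

Then $\hat\sigma=\max_{u\ne0}|g^Tu|/\hat N(u)$. Since $N\le\hat N$, we have $\sigma\ge\hat\sigma$.

*Step 1: an algebraic model of the region.* Let $r_c=(\Lambda+\epsilon)/2$. Take $R'>R$ and $\varrho$ with $(\Lambda-\epsilon)/2<\varrho<r_c$. Let $\mathcal M\subset\mathbb R^{2n+3}$ be the set of $w=(x,z,r,y_1,y_2)$ such that

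$$r^2=\|g(x)\|^2,\qquad (H(x)^2+\mu^2r^2I)z=g(x),$$
$$\|x\|^2+y_1^2=R'^2,\qquad (r-r_c)^2+y_2^2=\varrho^2.$$

Write these equations as $F_1=\dots=F_{n+3}=0$. Each has degree at most $2p$.

The set $\mathcal M$ is compact, and $r>0$ on it. Every $x$ with $\|x\|\le R$ and $\epsilon\le\|g(x)\|\le\Lambda$ is the first component of a point of $\mathcal M$. We may therefore assume that $\mathcal M$ is nonempty.

For $r>0$, the first $n+1$ equations have an invertible Jacobian in $(r,z)$, and they determine $(r,z)$ as smooth functions of $x\notin S$. Apply Sard's theorem to the left sides of the last two equations, viewed as functions of $(x,y_1,y_2)$. It shows that for almost every $(R',\varrho)$, the gradients $\nabla F_i$ are independent on $\mathcal M$. Choose such a pair so close to $(R,(\Lambda-\epsilon)/2)$ that

$$\Gamma':=2n(1+\mu R')+\log\frac{r_c+\varrho}{r_c-\varrho}\le\tfrac43\Gamma.$$

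Then $\mathcal M$ is a smooth manifold. The polynomial $\psi(w)=r^2g(x)^Tz$ has degree at most $2p$, and on $\mathcal M$ it equals $\hat\sigma(x)^2>0$. We regard $f$ as a function of $w$.

*Step 2: an approximate talweg.* Define $\Theta:\mathcal M\times\mathbb R^{n+4}\to\mathbb R^{2n+3}$ by

$$\Theta(w,\lambda)=\nabla_w\psi-\lambda_0\nabla_wf-\sum_{i=1}^{n+3}\lambda_i\nabla_wF_i.$$

By Sard's theorem, $\Theta$ has a regular value $a$ so small that $|a^T(w-w')|\le\min_{\mathcal M}\psi$ for all $w,w'\in\mathcal M$.

For $s\in f(\mathcal M)$, select semialgebraically a minimizer $w(s)$ of $\psi(w)-a^Tw$ on $\mathcal M\cap\{f=s\}$. Then $\psi(w(s))\le2\psi(w)$ for every $w$ in that set. Put

$$\chi(s)=\sqrt{2/\psi(w(s))}\quad\text{for }s\in f(\mathcal M),$$

and $\chi(s)=0$ for other $s$. Then $\sigma(x)\chi(f(x))\ge1$ at all the required points.

The set $f(\mathcal M)$ is a finite union of points and intervals, and $f|_{\mathcal M}$ has finitely many critical values. Discard finitely many values of $s$. For the remaining ones, $w(s)$ has a unique vector $\lambda(s)$ of Lagrange multipliers, and the semialgebraic map $(w(s),\lambda(s))$ is $C^1$. It solves

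$$F_1=\dots=F_{n+3}=0,\qquad\Theta=a. \tag{A.1}$$

This is a system of $3n+6$ polynomial equations of degree at most $2p$ in $3n+7$ unknowns. Its Jacobian has full rank at every solution, by the choice of $(R',\varrho)$ and $a$. Since $f(w(s))=s$, we have $w'(s)\ne0$. Hence $(w'(s),\lambda'(s))$ spans the kernel of that Jacobian.

*Step 3: its length.* Let $h$ be one of the functions $x_i$, $\nu_i=g_i/r$ or $r$, and let $b\in\mathbb R$. After the denominator is cleared, $h=b$ is a polynomial equation of degree at most $2p$.

Suppose that $h(w(s))=b$ and $(h\circ w)'(s)\ne0$. Then $(w(s),\lambda(s))$ is a nonsingular solution of the square system formed by (A.1) and this equation. A square polynomial system has at most as many nonsingular solutions as the product of its degrees [3, Section 11.5]. Distinct values of $s$ give distinct solutions, so there are at most $D=(2p)^{3n+7}$ such values.

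Integrating this count over $b$ by the one-dimensional area formula, we obtain

$$\int|x_i'|\,ds\le2R'D,\qquad\int|\nu_i'|\,ds\le2D,\qquad\int\frac{|r'|}r\,ds\le D\log\frac{r_c+\varrho}{r_c-\varrho}.$$

Finally, along $w(s)$ we have $1=g^Tx'\le\hat\sigma\hat N(x')$ and $Hx'=r\nu'+r'\nu$. Therefore

$$\chi\le\sqrt2\,\hat N(x')\le\sqrt2\Big(\mu\sum_i|x_i'|+\sum_i|\nu_i'|+\frac{|r'|}r\Big).$$

Hence $\int\chi\le\sqrt2D\Gamma'\le2D\Gamma$. □
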